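# A Regularized Quasi-Variational Inequality Attains the Optimal Approximation Factor for Smooth Strongly Convex Minimization in the Moving Set Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C(x)=c(x)+C_0$ be a moving set in a Euclidean space, where $C_0$ is closed and convex and $c$ is Lipschitz continuous with constant $l\in(0,1)$. Let $f$ be smooth and strongly convex, with condition number $\kappa$ and unconstrained minimum zero. We ask how well the quasi-variational inequality (QVI) with operator $\nabla f$ solves the nonconvex problem of minimizing $f$ subject to $x\in C(x)$, and whether any method does better. We find the exact worst-case ratio between the value of a QVI solution and the global minimum. It is finite precisely when $l<2\sqrt\kappa/(1+\kappa)$. We then replace $f$ by a particular Moreau envelope. The new QVI has a unique solution for every $l<1$, whose value is within the factor $R=1+\kappa l^2/(1-l^2)$ of the global minimum. An accelerated forward–backward–forward algorithm converges to this solution at a dimension-free linear rate, with one projection per iteration. In high dimension, $R$ is optimal: in the worst case, every fixed smaller factor requires exponentially many evaluations of $c$, and is NP-hard to achieve when $c$ is given by a program.

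**Keywords:** quasi-variational inequalities; moving set; coupled constraints; Moreau envelope; forward–backward–forward method; hardness of approximation

**MSC:** 49J40; 65K15; 90C26; 90C60

## 1. Introduction

A variational inequality (VI) whose operator is the gradient of a convex function $f$ characterizes the minimizers of $f$ over a fixed convex set. In impulse control and in generalized Nash games [1,2], the set depends on the point under consideration. With a gradient operator on a Euclidean space $E$, this leads to the following quasi-variational inequality (QVI): find $x^*\in C(x^*)$ such that

$$\langle \nabla f(x^*),w-x^*\rangle\ge0,\qquad \forall w\in C(x^*). \tag{1}$$

We work in the moving set case $C(x)=c(x)+C_0$, where $c$ is $l$-Lipschitz continuous.

Much is known about solving such problems. For a $\mu$-strongly monotone and $L$-Lipschitz operator, Nesterov and Scrimali [3] obtained a unique solution when $l<\mu/L$. For gradients, Wachsmuth [4] enlarged this range to $l<2\sqrt\kappa/(1+\kappa)$, where $\kappa=L/\mu$. Reductions to a VI through $(I-c)^{-1}$ are used in [4–6], and a decomposition method is developed in [7]. Mijajlović, Zajmović and Jaćimović [8] adapted Tseng's forward–backward–forward method [9] to moving sets, so that each iteration needs a single projection.

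Our starting point is a remark in Section 2 of [8], which presents (1) as an optimality condition for minimization with coupled constraints. This is exact when the set is frozen at $C(x^*)$. However, a decision maker who controls $x$ also moves the set, and therefore faces the problem

$$v^*=\min_{x\in X}f(x),\qquad X=\{x\in E:\ x\in C(x)\}. \tag{2}$$

The set $X$ need not be convex, and (1) is neither necessary nor sufficient for optimality in (2). *How much is lost by solving (1) instead of (2), and how much of this loss can an efficient method avoid?*

We answer both parts for $0<l<1$ and for $\mu$-strongly convex $f$ with an $L$-Lipschitz gradient, normalized by $\min_Ef=0$. Put

$$s=\sqrt{1-l^2},\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \tau=\frac{l^2}{\mu s^2},\qquad R=1+\tau L=1+\frac{\kappa l^2}{1-l^2}. \tag{3}$$

The worst-case value of $f(x^*)/v^*$ is $\big((1-qs)/(s-q)\big)^2$ if $s>q$, and it is infinite otherwise. Replacing $f$ in (1) by its Moreau envelope with parameter $\tau$ removes this breakdown. The new QVI is uniquely solvable for all $l<1$, and its solution $\hat x\in X$ satisfies $f(\hat x)\le Rv^*$. It can be computed to accuracy $\eta$ in $O\big((s^{-2}+s^{-1}\sqrt\kappa)\log(1/\eta)\big)$ iterations as $\eta\to0$. In contrast, any fixed factor below $R$ requires a number of evaluations of $c$ that is exponential in the dimension. Thus, among efficient methods, solving a suitable QVI gives the best possible worst-case guarantee for (2).

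The closest earlier result that we know is due to Wang et al. [10] (Theorem 3). For linear constraints with a decision-dependent right-hand side, and under a contraction condition, they bound the distance between an equilibrium and an optimum in terms of a Lagrange multiplier. This extends a bound of Perdomo et al. [11] for performative prediction. The complexity of finding the equilibria themselves in that model is studied in [12]. The ratio $f(x^*)/v^*$ is a price of anarchy in the sense of [13], and Kulkarni [14] studied such ratios for resource allocation with a shared constraint. In congestion games, Paccagnan and Gairing [15] showed that modified costs can make equilibria achieve the best polynomial-time approximation factor. Our conclusion is of the same kind. To the best of our knowledge, neither the exact ratio nor the approximability of (2) has been determined before.

### Outline of the Paper

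Section 2 contains the assumptions and three lemmas. Section 3 determines the efficiency of (1). Section 4 introduces the regularized QVI, and Section 5 gives an algorithm for it. In Section 6, we prove that $R$ is optimal and estimate the cost of going below it. Section 7 concludes with open questions.

## 2. Preliminaries

We write $\mathcal P_C$ for the projection onto a non-empty closed convex set $C$, and $a_+=\max\{a,0\}$. Recall that $x=\mathcal P_C(z)$ if and only if $x\in C$ and $\langle x-z,w-x\rangle\ge0$ for all $w\in C$.

**Assumption 1.** *The function $f:E\to\mathbb R$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz continuous, $0<\mu\le L$, and $\min_Ef=0$.*

The last condition means that costs are measured from the unconstrained minimum. No algorithm below uses it.

**Assumption 2.** *$C(x)=c(x)+C_0$, where $C_0\subset E$ is non-empty, closed and convex, and $c:E\to E$ is $l$-Lipschitz continuous with $0<l<1$.*

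Since $I-c$ is a homeomorphism of $E$, the set $X=(I-c)^{-1}(C_0)$ is non-empty and closed. Hence, the minimum in (2) is attained. We call $x$ a *$(\varrho,\eta)$-solution* of (2) if it lies within distance $\eta$ of a point $y\in X$ with $f(y)\le\varrho v^*$. The notation (3) is used throughout. Note that $1+\tau\mu=s^{-2}$.

If $h$ is convex on $E$ and $\nabla h$ is $M$-Lipschitz continuous, then [16] (Theorem 2.1.5)

$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac1{2M}\|\nabla h(y)-\nabla h(x)\|^2,\qquad\forall x,y\in E. \tag{4}$$

**Lemma 1.** *Let Assumption 2 hold. If $x\in C(x)$ and $\langle g,w-x\rangle\ge0$ for all $w\in C(x)$, then*

$$\langle g,y-x\rangle\ge-l\|g\|\,\|y-x\|,\qquad\forall y\in X.$$

**Proof.** The point $w=y-c(y)+c(x)$ belongs to $C(x)$. Thus, $\langle g,y-x\rangle\ge\langle g,c(y)-c(x)\rangle$, and the Lipschitz condition gives the claim. $\square$

**Lemma 2.** *Let Assumption 2 hold, and let $x_i=\mathcal P_{C(a_i)}(z_i)$ for $i=1,2$. Then*

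$$\|x_1-x_2\|^2\le\|z_1-z_2\|^2+l^2\|a_1-a_2\|^2 .$$

**Proof.** Put $x=x_1-x_2$, $z=z_1-z_2$ and $b=c(a_1)-c(a_2)$. Since $x_i-c(a_i)=\mathcal P_{C_0}(z_i-c(a_i))$, the characterization of the projection gives $\langle z-x,x-b\rangle\ge0$. Therefore,

$$\|z\|^2+\|b\|^2-\|x\|^2=2\langle z-x,x-b\rangle+\|z-x+b\|^2\ge0.\qquad\square$$

The Moreau envelope of $f$ with parameter $\tau$ is

$$f_\tau(x)=\min_{z\in E}\Big\{f(z)+\frac1{2\tau}\|x-z\|^2\Big\},$$

and we denote the minimizer by $J(x)$. It is standard [17] that

$$\nabla f_\tau(x)=\frac{x-J(x)}{\tau}=\nabla f(J(x)),$$

and that $J$ is Lipschitz continuous with constant $(1+\tau\mu)^{-1}=s^2$.

**Lemma 3.** *Under Assumption 1, for all $x,z\in E$,*

$$\sqrt{f(x)}\le\sqrt{f(z)}+\sqrt{L/2}\,\|x-z\|\qquad\text{and}\qquad f(x)\le Rf_\tau(x).$$

**Proof.** Applying (4) at the minimizer of $f$ gives $\|\nabla f(z)\|^2\le2Lf(z)$. The first inequality now follows from $f(x)\le f(z)+\|\nabla f(z)\|\|x-z\|+\frac L2\|x-z\|^2$. By the Cauchy–Schwarz inequality, it implies

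$$f(x)\le(1+\tau L)\Big(f(z)+\frac1{2\tau}\|x-z\|^2\Big).$$

It remains to take $z=J(x)$. $\square$

## 3. The Efficiency of the Quasi-Variational Solution

In this section, we compare the solutions of (1) with the global minimum in (2). The condition $s>q$ is equivalent to $l<2\sqrt\kappa/(1+\kappa)$.

**Theorem 1.** *(i) Let Assumptions 1 and 2 hold, and let $s>q$. Then every solution $x^*$ of (1) satisfies*

$$f(x^*)\le\Pi\,v^*,\qquad \Pi=\Big(\frac{1-qs}{s-q}\Big)^2 .$$

*(ii) For all $0<\mu\le L$ and $0<l<1$, there is an instance in $\mathbb R^2$, with quadratic $f$ and affine $c$, in which (1) has a solution with $f(x^*)>0$ and the following holds. If $s>q$, then $f(x^*)=\Pi v^*$. If $s\le q$, then $v^*=0$.*

**Proof.** (i) We may assume that $\kappa>1$, since the remaining case follows by letting $L\downarrow\mu$. After scaling and translating, $\mu=1$ and $f$ is minimized at the origin. Then $h=f-\frac12\|\cdot\|^2$ is convex, $h(0)=0$, $\nabla h(0)=0$, and $\nabla h$ is Lipschitz continuous with constant $M=\kappa-1=2q/(1-q)$.

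Fix $y\in X$ and put

$$d=y-x^*,\qquad g=\nabla f(x^*),\qquad w=\nabla h(x^*)=g-x^*,\qquad\gamma=\frac{s-q}{1-qs}\in(0,1).$$

Inequality (4) gives

$$h(y)\ge h(x^*)+\langle w,d\rangle+\frac{\|\nabla h(y)-w\|^2}{2M},\qquad h(y)\ge\frac{\|\nabla h(y)\|^2}{2M},\qquad h(x^*)\ge\frac{\|w\|^2}{2M}.$$

We add these with the weights $\gamma$, $1-\gamma$ and $\gamma(1-\gamma)$. Since $\gamma\|p-w\|^2+(1-\gamma)\|p\|^2\ge\gamma(1-\gamma)\|w\|^2$ for every $p$, we obtain

$$h(y)-\gamma^2h(x^*)\ge\gamma\langle w,d\rangle+\frac{\gamma(1-\gamma)}{M}\|w\|^2 .$$

Set $b=2\gamma/M=\gamma(1-q)/q$, so that $1+\gamma+b=(q+\gamma)/q$. Returning to $f$, we have

$$2\big(f(y)-\gamma^2f(x^*)\big)\ge\|d\|^2+2\gamma\langle g,d\rangle+(1-\gamma)\Big[\frac{q+\gamma}{q}\|x^*\|^2+2\langle x^*,d-bg\rangle+b\|g\|^2\Big].$$

The bracket is at least $b\|g\|^2-\frac{q}{q+\gamma}\|d-bg\|^2$. Collecting terms yields

$$2\big(f(y)-\gamma^2f(x^*)\big)\ge\frac{\gamma}{q+\gamma}\Big[(1+q)\|d\|^2+2(1+q\gamma)\langle g,d\rangle+(1-q)(1-\gamma^2)\|g\|^2\Big]. \tag{5}$$

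The definition of $\gamma$ gives $s=(q+\gamma)/(1+q\gamma)$, and hence

$$l^2(1+q\gamma)^2=(1-q^2)(1-\gamma^2).$$

By Lemma 1, $\langle g,d\rangle\ge-l\|g\|\|d\|$. The bracket in (5) is therefore at least

$$\Big(\sqrt{1+q}\,\|d\|-\sqrt{(1-q)(1-\gamma^2)}\,\|g\|\Big)^2\ge0.$$

This proves (i).

(ii) Let $f(x)=\frac12(Lx_1^2+\mu x_2^2)$, and consider the unit vectors

$$n=\Big(\sqrt{\tfrac{1+s}2},\ \sqrt{\tfrac{1-s}2}\Big),\qquad \nu=\Big(\sqrt{\tfrac{1+s}2},\ -\sqrt{\tfrac{1-s}2}\Big).$$

They satisfy $\langle n,\nu\rangle=s$ and $\|n-s\nu\|=l$. Define $x^*$ by $\nabla f(x^*)=n$, and put

$$C_0=\{x:\langle n,x-x^*\rangle\ge0\},\qquad c(x)=\langle n-s\nu,x-x^*\rangle\,n .$$

Then Assumption 2 holds, $x^*$ solves (1), and $X=\{x:\langle\nu,x\rangle\ge\langle\nu,x^*\rangle\}$. Moreover,

$$A:=\frac{1+s}{2L}+\frac{1-s}{2\mu}=\frac{L+\mu}{2L\mu}(1-qs),\qquad \langle\nu,x^*\rangle=\frac{L+\mu}{2L\mu}(s-q).$$

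We have $f(x^*)=A/2$. Minimizing $f$ over the half-plane $X$ gives $v^*=\langle\nu,x^*\rangle_+^2/(2A)$. Both assertions follow. $\square$

**Remark 1.** For quadratic $f$, part (i) is closely related to Wielandt's inequality on the distortion of angles [18]. The general case uses a weighted sum of interpolation inequalities, in the manner of [19]. The ratio becomes infinite exactly at the uniqueness threshold of [4]. When $s>q$, the minimizer of (2) in the example has a non-zero gradient parallel to $\nu$, so it does not solve (1).

## 4. A Regularized Quasi-Variational Inequality

We now keep the moving set and change the operator. Consider the problem of finding $\hat x\in C(\hat x)$ such that

$$\langle\nabla f_\tau(\hat x),w-\hat x\rangle\ge0,\qquad\forall w\in C(\hat x), \tag{6}$$

where $\tau=l^2/(\mu s^2)$ is fixed and is not sent to zero.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then (6) has a unique solution $\hat x$, and*

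$$f_\tau(\hat x)\le v^*\le f(\hat x)\le Rf_\tau(\hat x). \tag{7}$$

*In particular, $\hat x\in X$ and $f(\hat x)\le Rv^*$.*

**Proof.** Since $\tau\nabla f_\tau=I-J$, problem (6) is equivalent to

$$\hat x=\mathcal P_{C(\hat x)}(J(\hat x)). \tag{8}$$

By Lemma 2, the map $x\mapsto\mathcal P_{C(x)}(J(x))$ is Lipschitz continuous with constant $\sqrt{s^4+l^2}=\sqrt{1-l^2s^2}<1$. It therefore has a unique fixed point.

Put $\hat z=J(\hat x)$ and $g=\nabla f(\hat z)=\nabla f_\tau(\hat x)$. Then $\hat x=\hat z+\tau g$ and $f_\tau(\hat x)=f(\hat z)+\frac\tau2\|g\|^2$. Let $y\in X$ and $d=y-\hat x$. Strong convexity at $\hat z$, followed by Lemma 1, gives

$$
\begin{aligned}
f(y)&\ge f(\hat z)+\langle g,d+\tau g\rangle+\frac\mu2\|d+\tau g\|^2\\
&=f_\tau(\hat x)+\frac{l^2}{2\mu s^4}\|g\|^2+\frac1{s^2}\langle g,d\rangle+\frac\mu2\|d\|^2\\
&\ge f_\tau(\hat x)+\frac\mu2\Big(\|d\|-\frac{l\|g\|}{\mu s^2}\Big)^2 .
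\end{aligned}
$$

This proves the first inequality in (7). The second holds because $\hat x\in X$, and the third is Lemma 3. $\square$

**Remark 2.** Existence, uniqueness and the lower bound $f_\tau(\hat x)\le v^*$ do not use the normalization $\min_E f=0$. Thus, one QVI provides both a feasible point and a certified lower bound for the nonconvex problem (2).

For $s>q$, we can write

$$\Pi=1+\frac{\kappa l^2(1-q)^2}{(s-q)^2}.$$

Since $s-q<s(1-q)$ when $q>0$, it follows that $R<\Pi$ whenever $\kappa>1$. Table 1 illustrates the difference.

**Table 1.** Worst-case factors for $\kappa=9$, rounded to two decimals.

| $l$ | $7/25$ | $5/13$ | $8/17$ | $3/5$ | $4/5$ |
|---|---|---|---|---|---|
| Problem (1) | 2.10 | 4.52 | 12.76 | $\infty$ | $\infty$ |
| Problem (6) | 1.77 | 2.56 | 3.56 | 6.06 | 17.00 |

## 5. An Accelerated Forward–Backward–Forward Algorithm

In this section, we solve (6) without evaluating $J$ or $(I-c)^{-1}$. To this end, we rewrite it as a VI over a fixed set in $E^3$. For $w=(x,z,\xi)\in E^3$, define

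$$K=\{w:\ z-l\xi\in C_0\},\qquad H(w)=f(z)-\frac\mu2\|z\|^2,\qquad r(w)=x-c(x)-z+l\xi,$$

$$B(w)=\mu\Big(r(w),\ \ x-\frac{s^2}6r(w),\ \ \xi-\frac{c(x)}l\Big).$$

The function $H$ is convex, and its gradient is $L$-Lipschitz continuous. Projecting onto $K$ costs one projection onto $C_0$. Indeed, the characterization of the projection shows that

$$\mathcal P_K(x,z,\xi)=(x,\,z-b,\,\xi+lb),\qquad b=\frac{z-l\xi-\mathcal P_{C_0}(z-l\xi)}{1+l^2}.$$

**Lemma 4.** *Let Assumptions 1 and 2 hold. Then $B$ is $\sqrt{10}\,\mu$-Lipschitz continuous and strongly monotone with constant $m=\mu s^2/12$. With $\hat z=J(\hat x)$ and $\hat\xi=(c(\hat x)+\hat z-\hat x)/l$, the point $\hat w=(\hat x,\hat z,\hat\xi)$ belongs to $K$ and satisfies*

$$\langle\nabla H(\hat w)+B(\hat w),w-\hat w\rangle\ge0,\qquad\forall w\in K. \tag{9}$$

**Proof.** Take two points of $E^3$. Let $w=(x,z,\xi)$ be their difference, and let $\zeta$, $r$ and $\Delta B$ be the corresponding differences of $c/l$, $r(\cdot)$ and $B$. Then $\|\zeta\|\le\|x\|$ and $r=x-z+l(\xi-\zeta)$. Hence,

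$$\|r\|\le\sqrt6\,\|w\|,\qquad \Big\|x-\frac{s^2}6r\Big\|\le\Big(1+\frac1{\sqrt6}\Big)\|w\|\le\sqrt2\,\|w\|,\qquad\|\xi-\zeta\|\le\sqrt2\,\|w\|,$$

which gives the Lipschitz constant. Next,

$$\frac{\langle\Delta B,w\rangle}\mu=\|x\|^2+\|\xi\|^2+l\langle\xi,x\rangle-\langle\zeta,\xi+lx\rangle+\frac{s^2}6\Big(\|z\|^2-\langle x+l(\xi-\zeta),z\rangle\Big).$$

We use the estimates

$$\langle\zeta,\xi+lx\rangle\le\tfrac12\|x\|^2+\tfrac12\|\xi+lx\|^2,\qquad \langle x+l(\xi-\zeta),z\rangle\le\tfrac12\|z\|^2+\tfrac52\big(\|x\|^2+\|\xi\|^2\big).$$

They yield

$$\frac{\langle\Delta B,w\rangle}\mu\ge\frac{s^2}2\|x\|^2+\frac12\|\xi\|^2+\frac{s^2}{12}\|z\|^2-\frac{5s^2}{12}\big(\|x\|^2+\|\xi\|^2\big)\ge\frac{s^2}{12}\|w\|^2 .$$

Finally, $\hat z-l\hat\xi=\hat x-c(\hat x)\in C_0$, so $\hat w\in K$ and $r(\hat w)=0$. With $g=\nabla f(\hat z)$, we have $\hat x-\hat z=\tau g$, and therefore $\nabla H(\hat w)+B(\hat w)=s^{-2}(0,g,-lg)$. For $w\in K$, the left-hand side of (9) equals $s^{-2}\langle g,\,z-l\xi+c(\hat x)-\hat x\rangle$. This is non-negative by (6), because $z-l\xi+c(\hat x)\in C(\hat x)$. $\square$

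Following the forward–backward–half-forward method [20], we apply Tseng's correction only to $B$. The gradient of $H$ is evaluated at an averaged point, as in the accelerated schemes of Chen, Lan and Ouyang [21].

> **Algorithm 1** Accelerated forward–backward–forward algorithm for (6)
>
> **Initialization:** Take $w_0=\bar w_0\in E^3$, $\alpha=(4\mu+\sqrt{Lm})^{-1}$, $\theta=\alpha m$ and $n=0$.
>
> **Step 1:** With $\tilde w_n=(1-\theta)\bar w_n+\theta w_n$, compute
> $$y_n=\mathcal P_K\big(w_n-\alpha\nabla H(\tilde w_n)-\alpha B(w_n)\big).$$
>
> **Step 2:** Put
> $$w_{n+1}=y_n+\alpha\big(B(w_n)-B(y_n)\big),\qquad \bar w_{n+1}=(1-\theta)\bar w_n+\theta y_n .$$
> Increase $n$ by one and return to Step 1.

Each iteration uses one gradient of $f$, two values of $c$ and one projection onto $C_0$.

For the analysis, let $D(w)=H(w)-H(\hat w)-\langle\nabla H(\hat w),w-\hat w\rangle$. This function is convex and non-negative, and $D(\hat w)=0$. The projection in Step 1, combined with Step 2, gives

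$$\langle w_n-w_{n+1}-\alpha\nabla H(\tilde w_n)-\alpha B(y_n),\,y_n-\hat w\rangle\ge0 .$$

Adding $\alpha$ times (9) with $w=y_n$ and using strong monotonicity, we get

$$\langle w_n-w_{n+1},y_n-\hat w\rangle\ge\alpha\langle\nabla D(\tilde w_n),y_n-\hat w\rangle+\theta\|y_n-\hat w\|^2 .$$

Twice the left-hand side equals

$$\|w_n-\hat w\|^2-\|w_{n+1}-\hat w\|^2-\|w_n-y_n\|^2+\|w_{n+1}-y_n\|^2,$$

and $\|w_{n+1}-y_n\|^2\le10\alpha^2\mu^2\|w_n-y_n\|^2$. Consequently,

$$
\begin{aligned}
\|w_{n+1}-\hat w\|^2\le{}&\|w_n-\hat w\|^2-(1-10\alpha^2\mu^2)\|w_n-y_n\|^2\\
&-2\theta\|y_n-\hat w\|^2-2\alpha\langle\nabla D(\tilde w_n),y_n-\hat w\rangle .
\end{aligned}\tag{10}
$$

On the other hand,

$$\bar w_{n+1}-\tilde w_n=\theta(y_n-w_n)=(1-\theta)(\bar w_n-\tilde w_n)+\theta(\hat w-\tilde w_n)+\theta(y_n-\hat w).$$

The smoothness and convexity of $D$ therefore give

$$D(\bar w_{n+1})\le(1-\theta)D(\bar w_n)+\theta\langle\nabla D(\tilde w_n),y_n-\hat w\rangle+\frac{L\theta^2}2\|w_n-y_n\|^2 . \tag{11}$$

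Let $V_n=\|w_n-\hat w\|^2+\frac2mD(\bar w_n)$. Since $m\le\mu/12$, our choice of $\alpha$ satisfies $1-\alpha^2(10\mu^2+Lm)\ge2\theta$. Adding $2/m$ times (11) to (10), we obtain

$$V_{n+1}\le\|w_n-\hat w\|^2+(1-\theta)\frac2mD(\bar w_n)-2\theta\big(\|w_n-y_n\|^2+\|y_n-\hat w\|^2\big)\le(1-\theta)V_n .$$

Also, $V_0\le(1+L/m)\|w_0-\hat w\|^2$. We have established the following result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $x_n$ be the first component of the iterate $w_n$ of Algorithm 1. Then, for all $n\ge0$,*

$$\|x_n-\hat x\|^2\le\|w_n-\hat w\|^2\le\Big(1+\frac{12\kappa}{s^2}\Big)(1-\theta)^n\|w_0-\hat w\|^2,\qquad\frac1\theta=\frac{48}{s^2}+\frac{\sqrt{12\kappa}}{s}.$$

*In particular, $x_n$ is an $(R,\eta)$-solution of (2) as soon as this bound is at most $\eta^2$.*

**Remark 3.** The iterates need not be feasible, but their limit is. For $l$ bounded away from $1$, we have $1/\theta=O(\sqrt\kappa)$. This is the optimal order for first-order minimization even when the set does not move [16].

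## 6. Optimality of the Approximation Factor

Both lower bounds in this section use the same family of instances. Let $E=\mathbb R\times\mathbb R^N$, with points $x=(t,p)$. For a $1$-Lipschitz function $\psi:\mathbb R^N\to[0,\infty)$, put

$$f(t,p)=\frac L2t^2+\frac\mu2\|p\|^2,\qquad C_0=\{t\ge1\},\qquad c_\psi(t,p)=\big(l^2(t-1)-ls\,\psi(p),\ 0\big). \tag{12}$$

Since $l^2+s^2=1$, the map $c_\psi$ is $l$-Lipschitz continuous. The feasible set is

$$X_\psi=\Big\{(t,p):\ t\ge1-\frac ls\psi(p)\Big\}.$$

For $\psi=0$, the optimal value is $L/2$. For $0<\varepsilon<1$ and a unit vector $u\in\mathbb R^N$, define

$$R_\varepsilon=R-\varepsilon(R-1),\qquad b=\frac ls\sqrt{1-\varepsilon},\qquad\rho=\frac{\kappa b}{R_\varepsilon},\qquad\psi_u(p)=\big(\rho\sqrt{1-\varepsilon}-\|p-\rho u\|\big)_+ .$$

**Lemma 5.** *If $\langle u,p\rangle\le\sqrt\varepsilon\,\|p\|$, then $\psi_u(p)=0$. If $\psi\ge\psi_u$, then the instance (12) has $v^*\le L/(2R_\varepsilon)$.*

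**Proof.** In the first case, $\|p-\rho u\|^2\ge\|p\|^2-2\rho\sqrt\varepsilon\|p\|+\rho^2\ge(1-\varepsilon)\rho^2$. For the second assertion, note that $R_\varepsilon=1+\kappa b^2$. The point $(1-b\rho,\rho u)=(1/R_\varepsilon,\rho u)$ is feasible, and its value is $L(1+\kappa b^2)/(2R_\varepsilon^2)=L/(2R_\varepsilon)$. $\square$

We first consider algorithms that know $f$, $C_0$ and $l$, have unlimited computing power, and access $c$ by evaluating it at adaptively chosen points. Hiding a bump from such an algorithm is a classical technique [22]. Here, the linear term in $c_\psi$ is what makes the bound match $R$.

**Theorem 4.** *Let $0<\mu\le L$, $0<l<1$ and $0<\varepsilon<1$. Suppose that*

$$1\le\varrho<R_\varepsilon,\qquad 0\le\eta<\frac sl\Big(1-\sqrt{\varrho/R_\varepsilon}\Big).$$

*For every randomized algorithm that evaluates $c$ at most $Q$ times, there is an instance (12) on which it returns a $(\varrho,\eta)$-solution with probability at most $(Q+1)e^{-\varepsilon N/2}$.*

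**Proof.** Fix the random choices of the algorithm and run it with $\psi=0$. Let $p_1,\dots,p_{Q+1}$ be the second components of its queries and of its output, repeating a query if necessary. Choose $u$ uniformly from $\{\pm N^{-1/2}\}^N$. By Hoeffding's inequality,

$$\Pr\big(\langle u,p_i\rangle>\sqrt\varepsilon\,\|p_i\|\big)\le e^{-\varepsilon N/2}.$$

By Lemma 5, with probability at least $1-(Q+1)e^{-\varepsilon N/2}$, the function $\psi_u$ vanishes at all $p_i$. In this event, the algorithm makes the same queries and returns the same point on the instance $\psi=\psi_u$.

Let $(t,p)\in X_{\psi_u}$ be within distance $\eta$ of this output. Then $\psi_u(p)\le\eta$, so

$$t\ge1-\frac ls\eta>\sqrt{\varrho/R_\varepsilon}.$$

Hence, $f(t,p)>\varrho L/(2R_\varepsilon)\ge\varrho v^*$, and the output is not a $(\varrho,\eta)$-solution. Averaging over the random choices of the algorithm, we find a fixed $u$ with the required property. $\square$

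The same threshold appears when the algorithm receives a complete description of $c$. We encode satisfying assignments by a list-decodable code, an idea used by Kumar and Sivakumar [23].

We need the following theorem of Guruswami and Sudan [24]. Given a set $S\subset\mathbb F^2$ over a finite field $\mathbb F$ and positive integers $k$ and $T>\sqrt{k|S|}$, one can list all polynomials of degree at most $k$ whose graphs contain at least $T$ points of $S$. The running time is polynomial in $|S|$ and $|\mathbb F|$, and the points of $S$ need not have distinct first coordinates.

**Theorem 5.** *Fix rational numbers $0<\mu\le L$, $0<l<1$ and $1\le\varrho<R$. To each Boolean formula $\Phi$, one can assign in polynomial time an instance (12) with the following properties:*

*(i) At a rational point $x$, the value $c(x)$ can be computed to $j$ binary digits in time polynomial in $j$ and in the sizes of $\Phi$ and $x$.*

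*(ii) If $\Phi$ is unsatisfiable, then $v^*=L/2$. If $\Phi$ is satisfiable, then $v^*<L/(2\varrho)$.*

*Thus, approximating $v^*$ within the factor $\varrho$ is NP-hard. Finding a $(\varrho,\eta)$-solution is also NP-hard for every sufficiently small fixed $\eta>0$.*

**Proof.** Choose a rational $\varepsilon\in(0,1)$ with $\varrho<R_\varepsilon$. Let $\Phi$ have $k$ variables, and let $P$ be the least prime greater than $64k/\varepsilon^3$. Then $P=O(k)$. Take $N=P^2$ and index the coordinates of $\mathbb R^N$ by $\mathbb F_P^2$.

To an assignment $\sigma\in\{0,1\}^k$, associate the polynomial $\sum_{i=1}^k\sigma_iY^{i-1}$ over $\mathbb F_P$. Let $u_\sigma$ be the unit vector that equals $P^{-1/2}$ on the graph of this polynomial and zero elsewhere. Define

$$\psi=\max\{\psi_{u_\sigma}:\ \sigma\text{ satisfies }\Phi\},$$

with $\psi=0$ if there is no such $\sigma$. This function is $1$-Lipschitz, and (ii) follows from Lemma 5.

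To prove (i), we must evaluate $\psi(p)$. We have $\psi(0)=0$, so let $p\ne0$. By Lemma 5, only assignments with $\langle u_\sigma,p\rangle>\sqrt\varepsilon\|p\|$ can contribute. Put

$$S=\Big\{a\in\mathbb F_P^2:\ p_a^2\ge\frac{\varepsilon\|p\|^2}{4P}\Big\},\qquad\text{so that}\quad|S|\le\frac{4P}\varepsilon .$$

If the graph associated with $\sigma$ meets $S$ in $T$ points, then

$$\langle u_\sigma,p\rangle\le\sqrt{T/P}\,\|p\|+\tfrac12\sqrt\varepsilon\,\|p\| .$$

Every contributing assignment therefore has $T>\varepsilon P/4$. By the choice of $P$, we have $\varepsilon P/4>\sqrt{4kP/\varepsilon}\ge\sqrt{k|S|}$. The Guruswami–Sudan algorithm thus produces, in polynomial time, a list containing all contributing assignments. We keep those that satisfy $\Phi$ and take the maximum of the corresponding values $\psi_{u_\sigma}(p)$, or zero if none remain.

Finally, let $(t,p)$ be a $(\varrho,\eta)$-solution. If $\Phi$ is unsatisfiable, then $t\ge1-\eta$. Otherwise, $t\le\sqrt{\varrho/R_\varepsilon}+\eta$. These cases are distinguished when $2\eta<1-\sqrt{\varrho/R_\varepsilon}$. $\square$

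It remains to see whether the exponent $\varepsilon N$ in Theorem 4 has the right order. We show that it does by solving (6) for several linear perturbations of $f$.

Let $N=\dim E$ and $1\le k\le N$. Split the coordinates into $k$ blocks of size at most $\lceil N/k\rceil$. In each block, choose a maximal $1$-separated set of unit vectors, and let $U$ be the union of these sets. A volume comparison gives $|U|\le k3^{\lceil N/k\rceil}$. Every unit vector in a block has scalar product at least $1/2$ with some element of $U$. Therefore,

$$\max_{u\in U}\langle u,d\rangle\ge\frac{\|d\|}{2\sqrt k},\qquad\forall d\in E. \tag{13}$$

Such sets are familiar from the approximation of radii of convex bodies [25].

**Theorem 6.** *Let Assumptions 1 and 2 hold. Put $e=\|\hat x-J(\hat x)\|$ and choose $\lambda$ with*

$$\frac{\mu se}{16\sqrt k}\le\lambda\le\frac{\mu se}{8\sqrt k}.$$

*For $u\in U$, let $x_u\in X$ solve (6) with $f$ replaced by $f-\lambda\langle u,\cdot\rangle$. Then*

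$$\min\Big\{f(\hat x),\ \min_{u\in U}f(x_u)\Big\}\le\Big(R-\frac{l^2(\sqrt R-1)^2}{128\,k}\Big)v^* .$$

**Proof.** Let $\hat z=J(\hat x)$. The proximal point of the perturbed function at $x_u$ is $z_u=J(x_u+\tau\lambda u)$. By (8), $x_u=\mathcal P_{C(x_u)}(z_u)$, so Lemma 2 gives $s\|x_u-\hat x\|\le\|z_u-\hat z\|$. Hence,

$$\|z_u-\hat z\|\le s^2\big(\|x_u-\hat x\|+\tau\lambda\big)\le s\|z_u-\hat z\|+\frac{l^2\lambda}\mu .$$

Since $l^2/(1-s)=1+s\le2$, we obtain $\|z_u-\hat z\|\le2\lambda/\mu$.

Let $y^*$ solve (2). By Remark 2, the lower bound in (7) applies to the perturbed function:

$$f(z_u)-\lambda\langle u,z_u\rangle+\frac1{2\tau}\|x_u-z_u\|^2\le v^*-\lambda\langle u,y^*\rangle .$$

It follows that

$$f_\tau(x_u)\le v^*-\lambda\langle u,y^*-\hat z\rangle+\frac{2\lambda^2}\mu .$$

Lemma 1, applied with $g=\hat x-\hat z$, gives

$$\|y^*-\hat z\|^2\ge\|y^*-\hat x\|^2-2le\|y^*-\hat x\|+e^2\ge s^2e^2 .$$

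By (13), some $u\in U$ has $\langle u,y^*-\hat z\rangle\ge se/(2\sqrt k)$. For this $u$, the bounds on $\lambda$ and Lemma 3 yield

$$f(x_u)\le R\Big(v^*-\frac{\mu s^2e^2}{64k}\Big). \tag{14}$$

Put $\beta=(\sqrt R-1)/2$. Suppose first that $Le^2/2\le\beta^2v^*$. Since $f(\hat z)\le f_\tau(\hat x)\le v^*$, Lemma 3 gives

$$f(\hat x)\le(1+\beta)^2v^*\le(R-3\beta^2)v^* .$$

Otherwise, $\mu e^2>2\beta^2v^*/\kappa$. Then (14) and $Rs^2/\kappa\ge l^2$ give

$$f(x_u)\le\Big(R-\frac{l^2\beta^2}{32k}\Big)v^* .$$

The claimed bound holds in both cases. $\square$

**Remark 4.** Fix $\kappa$, $l$ and a small $\varepsilon>0$, and let $N\to\infty$. By Theorem 6 with $k$ of order $1/\varepsilon$, the factor $R-\varepsilon$ is achieved by solving $e^{O(\varepsilon N)}$ regularized QVIs. Algorithm 1 solves each of them at a dimension-free linear rate. By Theorem 4, $e^{\Omega(\varepsilon N)}$ evaluations of $c$ are necessary. The constants in both exponents depend only on $\kappa$ and $l$.

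## 7. Conclusions

We studied the global minimization of a smooth strongly convex function, normalized to have unconstrained minimum zero, subject to $x\in c(x)+C_0$ with a contraction $c$. The usual QVI has worst-case factor $\Pi$, which becomes infinite at its uniqueness threshold. The QVI for the Moreau envelope with parameter $l^2/(\mu(1-l^2))$ has factor $R=1+\kappa l^2/(1-l^2)$ for all $l<1$, and a forward–backward–forward algorithm solves it at an accelerated linear rate. In high dimension, every fixed improvement on $R$ requires exponentially many queries and is NP-hard.

Two questions remain open. Lemma 1, and with it Theorem 1, extends to closed convex sets $C(x)$ that are merely $l$-Lipschitz in the Hausdorff distance. We do not know whether the factor $R$ can be reached efficiently in that setting. It would also be interesting to determine how the optimal factor improves when the derivative of $c$ has a prescribed Lipschitz constant.
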